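\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\proof}{\noindent\textbf{Proof:}\par\noindent}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A sharp Morse relation for sparse recovery\\ without nondegeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider least squares over vectors in $\R^n$ with at most $s$ non-zero entries. L\"ammel and Shikhman proved that the numbers $r$ of local minimizers and $r_1$ of saddle points satisfy $(n-s)r_1\ge r-1$, if the sensing matrix is $s$-regular and the M-stationary points are nondegenerate with distinct values. We show that $s$-regularity alone implies
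\[
(n-\ell)\,r_1\ \ge\ r-\binom{\ell}{s}\quad\mbox{for all } \ell=s,\ldots,n.
\]
The known relation is the case $\ell=s$. Together, these inequalities give the best concave bound on $r$ in terms of $r_1$, even for nearly orthogonal sensing matrices. For smooth strongly convex objective functions we determine all possible pairs $(r,r_1)$, and all possible numbers of M-stationary points of each sparsity. Finally, the relation is shown to persist if only M-stationary points with entries above a threshold are counted.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In compressed sensing one looks for a sparse vector which explains a measurement vector $b\in\R^m$ by means of a sensing matrix $A\in\R^{m\times n}$. Following \cite{BE13}, this task can be posed as the {\it sparse recovery problem}
\[
\mbox{SR}:\quad \min_{x\in\R^n}\ f(x)=\frac12\|Ax-b\|_2^2\quad\mbox{s.\,t.}\quad \|x\|_0\le s,
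\]
where $\|x\|_0$ is the number of non-zero entries of $x$, and $1\le s\le n-1$. Our only hypothesis on the data is the following.

\begin{assumption}
\label{ass:reg}
The matrix $A$ is $s$-regular, i.\,e.\ any $s$ of its columns are linearly independent.
\end{assumption}

Optimality conditions for SR go back to \cite{BE13}. They also treat an arbitrary smooth objective function, which leads to {\it sparsity constrained nonlinear optimization}:
\begin{equation}
\label{eq:scno}
\min_{x\in\R^n}\ f(x)\quad\mbox{s.\,t.}\quad \|x\|_0\le s.
\end{equation}
The notion of M-stationarity is due to \cite{BKS16}. For SR, the M-stationary points are the least squares solutions on prescribed sets of at most $s$ columns. By the results of \cite{Nik13}, they are also the $s$-sparse local minimizers of $\ell_0$-regularized least squares.

The global structure of SR was studied by \cite{LS20}. They call an M-stationary point with exactly $s-1$ non-zero entries a {\it saddle point}. Let $r$ and $r_1$ be the numbers of local minimizers and of saddle points. Their Theorem~6 is the {\it Morse relation}
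\begin{equation}
\label{eq:old}
(n-s)\,r_1\ge r-1.
\end{equation}
Besides Assumption~\ref{ass:reg}, it requires that all M-stationary points be nondegenerate and have pairwise different values. The proof follows the connected components of lower level sets through cell-attachments. Analogous theories exist for (\ref{eq:scno}), for additional smooth constraints, and for continuous reformulations, see \cite{LS19,LS21,LS22}. Their cell-attachment results rest on nondegeneracy as well.

Nondegeneracy is generic, but it fails in basic situations. Examples are noiseless measurements $b=Ax^*$ with $\|x^*\|_0<s$, or a column of $A$ orthogonal to $b$. Passing to nearby nondegenerate data does not help, since this changes $r$ and $r_1$, see Remark~\ref{rem:nd}. Our goal is to find the Morse relation which holds for {\it all} data satisfying Assumption~\ref{ass:reg}. It is expressed by the concave piecewise linear function
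\begin{equation}
\label{eq:R}
R(z)=1+\sum_{i=s}^{n-1}\min\left\{z,\binom{i}{s-1}\right\},\quad z\ge0.
\end{equation}
The main results are these:
\begin{itemize}
\item[(i)] For every $b$ we have $r\le R(r_1)$, see Theorem~\ref{thm:main}. Replacing each minimum in (\ref{eq:R}) by $z$ gives back (\ref{eq:old}), now without nondegeneracy and without distinct values. The new bound is strictly stronger as soon as $r_1>s$. Assumption~\ref{ass:reg} cannot be omitted, see Example~\ref{ex:reg}.
\item[(ii)] Equality is attained by SR at every corner of $R$, see Theorem~\ref{thm:sharp}. Hence, no concave bound, and in particular no linear Morse relation, improves on $R$, see Corollary~\ref{cor:opt}.
\item[(iii)] For (\ref{eq:scno}) with smooth strongly convex $f$ we characterize the possible numbers of M-stationary points with $0,1,\ldots,s$ non-zero entries, see Theorem~\ref{thm:complete}. In this class $r\le R(r_1)$ is the only nontrivial restriction on $(r,r_1)$, see Corollary~\ref{cor:pairs}.
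\item[(iv)] The relation has a quantitative form for points whose non-zero entries exceed a threshold, see Theorem~\ref{thm:stab}. In this form it is sharp for nondegenerate data too.
\end{itemize}

Our proofs are algebraic rather than topological, and they borrow several ideas from combinatorics. Partitioning index sets according to their optimal solutions is standard for LP-type problems and violator spaces, see \cite{GMRS08} and \cite{BG09}. The double counting in Lemma~\ref{lem:count} is of the kind used by \cite{Cla93} and \cite{GW01}. Lemma~\ref{lem:dim} adapts the use of linear forms in general position from \cite{Sta75}, and the spanning argument for shellable complexes from \cite{KK79}. To our knowledge, the resulting relations and their sharpness are new.

Section~\ref{sec:deg} describes the combinatorial structure of possibly degenerate M-stationary points. The Morse relation is proved in Section~\ref{sec:morse}, and its sharpness in Section~\ref{sec:sharp}. Section~\ref{sec:complete} contains the characterization, and Section~\ref{sec:stab} the quantitative form.

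We write $[k]=\{1,\ldots,k\}$, with $[0]=\emptyset$ and $\max\emptyset=0$. Inclusions need not be strict. The coordinate vectors are $e_i$, and the columns of $A$ are $a_i$. For $S\subset[n]$ we put $\one_S=\sum_{i\in S}e_i$ and $X_S=\mbox{span}\{e_i\mid i\in S\}$. The submatrix $A_S$ and the subvector $x_S$ consist of the columns and entries indexed by $S$. The support of $x$ is $I_1(x)=\{i\mid x_i\ne0\}$, and $\partial_if$ is the $i$-th partial derivative of $f$. If $A$ has columns of unit length, its coherence is $\mu(A)=\max_{i\ne j}|a_i^Ta_j|$.

\section{Degeneracy}
\label{sec:deg}

Much of our analysis applies to (\ref{eq:scno}) under the following condition:
\begin{itemize}
\item[(C)] $f$ is differentiable, and it is strictly convex and coercive on every $X_S$ with $|S|\le s$.
\end{itemize}
For SR, condition (C) is equivalent to Assumption~\ref{ass:reg}. Under (C), let $x^S$ denote the unique minimizer of $f$ on $X_S$.

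\begin{definition}[M-stationarity, \cite{BKS16}]
A feasible point $x$ is M-stationary if $\partial_if(x)=0$ for all $i\in I_1(x)$.
\end{definition}

Under (C), every $x^S$ is M-stationary, and every M-stationary point $x$ equals $x^{I_1(x)}$. Thus, M-stationary points are determined by their supports, and there are finitely many of them. If Assumption~\ref{ass:reg} fails, the objective function of SR has a line of minimizers on some $X_S$ with $|S|=s$, and all of them are M-stationary. So Assumption~\ref{ass:reg} says precisely that SR has finitely many M-stationary points.

\begin{lemma}[Local minimizers]
\label{lem:min}
Let (C) hold. A feasible point $x$ is a local minimizer of (\ref{eq:scno}) if and only if it is M-stationary and satisfies $\|x\|_0=s$ or $\nabla f(x)=0$.
\end{lemma}

\proof
Near $x$, the feasible set is the union of the subspaces $X_S$ with $I_1(x)\subset S$ and $|S|\le s$. By convexity, $x$ is a local minimizer on such an $X_S$ if and only if $\partial_if(x)=0$ for all $i\in S$. The union of these sets $S$ is $I_1(x)$ if $\|x\|_0=s$, and $[n]$ otherwise. \qed

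The points in Lemma~\ref{lem:min} are the basic feasible vectors of \cite{BE13}. The next definition records the structure of M-stationary points which survives without nondegeneracy.

\begin{definition}[Ordered partition]
A sequence $(F_t,V_t)$, $t=1,\ldots,T$, of pairs of subsets of $[n]$ with $F_t\cap V_t=\emptyset$ and $|F_t|\le s$ is called an ordered partition if:
\begin{itemize}
\item[] OP1: for each $S\subset[n]$ with $|S|\le s$ there is exactly one $t$ with $F_t\subset S\subset[n]\setminus V_t$,
\item[] OP2: if $|F_t|<s$ and $i\in V_t$, then $F_\tau\subset F_t\cup\{i\}$ for some $\tau<t$.
\end{itemize}
\end{definition}

We allow an $\ell_1$-term in the following lemma for later use in Section~\ref{sec:stab}. For $\lambda=0$ the points $y^t$ are the M-stationary points, and $V_t$ is the support of $\nabla f(y^t)$.

\begin{lemma}[Partition by minimizers]
\label{lem:op}
Let (C) hold, and let $g=f+\lambda\|\cdot\|_1$ with $\lambda\ge0$. Let $y^1,\ldots,y^T$ be the distinct points which minimize $g$ on some $X_S$ with $|S|\le s$, numbered so that $g(y^1)\le\ldots\le g(y^T)$. Then the sets
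\[
F_t=I_1(y^t),\quad V_t=\left\{i\in[n]\ \big|\ |\partial_if(y^t)|>\lambda\right\}
\]
form an ordered partition.
\end{lemma}

\proof
Let $|S|\le s$. The function $g$ is strictly convex and coercive on $X_S$. A point $y\in X_S$ is its unique minimizer there if and only if
\begin{equation}
\label{eq:kkt}
\partial_if(y)=-\lambda\,\mbox{sign}(y_i)\ \mbox{ for } i\in I_1(y),\qquad
|\partial_if(y)|\le\lambda\ \mbox{ for } i\in S\setminus I_1(y).
\end{equation}
The first condition does not involve $S$, so it holds at every $y^t$. Hence, $F_t\cap V_t=\emptyset$, and $y^t$ minimizes $g$ on $X_S$ if and only if $F_t\subset S\subset[n]\setminus V_t$. This gives OP1.

Now let $|F_t|<s$, $i\in V_t$, and $S=F_t\cup\{i\}$. Then $y^t$ lies in $X_S$, but differs from the minimizer $y^\tau$ of $g$ on $X_S$. Therefore $g(y^\tau)<g(y^t)$, so that $\tau<t$. Since $F_\tau\subset S$, we obtain OP2. \qed

\begin{remark}[Nondegenerate data]
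\label{rem:nd}
Under Assumption~\ref{ass:reg}, an M-stationary point $x$ is nondegenerate in the sense of \cite{LS20} if and only if $\|x\|_0=s$ or $\partial_if(x)\ne0$ for all $i\notin I_1(x)$. If this holds at all M-stationary points, then OP1 forces every $S$ with $|S|\le s$ to be one of the supports $F_t$. Thus, $r=\binom ns$ and $r_1=\binom n{s-1}$. Every other pair $(r,r_1)$ comes from degenerate data, for which (\ref{eq:old}) was not established.
\end{remark}

\section{Morse relation}
\label{sec:morse}

Let an ordered partition be fixed. For $0\le k\le s$ and integers $j\ge0$ we put
\[
k_t=|F_t|,\quad v_t=|V_t|,\quad N_k=\left|\{t\mid k_t=k\}\right|,\quad c_k(j)=\left|\{t\mid k_t=k,\ v_t\le j\}\right|.
\]
Let $B(p,q)=\binom{p+q}{p}$ for integers $p,q\ge0$, and $B(p,q)=0$ if $p<0$ or $q<0$. The proof is based on the numbers
\begin{equation}
\label{eq:w}
w_k(j)=B(k,j)-\sum_{t:\,k_t<k}B(k-k_t,\,j-v_t).
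\end{equation}
We first draw two identities from the definitions and OP1.

\begin{lemma}[Counting]
\label{lem:count}
For $1\le k\le s$ and $j\ge0$ it holds:
\[
w_k(n-k)=N_k\quad\mbox{and}\quad w_k(j)=\sum_{q=0}^{j}\big(w_{k-1}(q)-c_{k-1}(q)\big).
\]
\end{lemma}

\proof
Consider the $k$-element sets $S$ with $F_t\subset S\subset[n]\setminus V_t$. There is none if $k_t>k$, and exactly one if $k_t=k$. For $k_t<k$ their number is
\[
\binom{n-k_t-v_t}{k-k_t}=B(k-k_t,\,n-k-v_t).
\]
By OP1, these numbers add up to $\binom nk=B(k,n-k)$. This is the first identity.

For $p\ge1$ and $v\ge0$ we have $B(p,j-v)=\sum_{q=0}^jB(p-1,q-v)$. Applied to each term of (\ref{eq:w}), this yields
\[
w_k(j)=\sum_{q=0}^j\Big(B(k-1,q)-\sum_{t:\,k_t\le k-1}B(k-1-k_t,\,q-v_t)\Big).
\]
In the inner sum, the terms with $k_t=k-1$ add up to $c_{k-1}(q)$. The second identity follows. \qed

The ordering OP2 enters through the next estimate, which is the key step.

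\begin{lemma}[Dimension bound]
\label{lem:dim}
For $0\le k\le s$ and $j\ge0$ we have $w_k(j)\le N_k$.
\end{lemma}

\proof
Let $H_p$ be the space of real homogeneous polynomials of degree $p$ in the variables $z_0,\ldots,z_j$, with $H_p=\{0\}$ for $p<0$. Its dimension is $B(p,j)$. We use the linear forms
\[
L_i=z_0+i\,z_1+\ldots+i^jz_j,\quad i\in[n].
\]
By Vandermonde's determinant, any $j+1$ or fewer of them are linearly independent. With $L_F=\prod_{i\in F}L_i$ we define
\[
W_t=\sum_{\tau\le t}L_{F_\tau}H_{k-k_\tau}\subset H_k,\quad t=0,\ldots,T.
\]
These subspaces increase, and $W_0=\{0\}$. By OP1 for $S=\emptyset$, one of the sets $F_\tau$ is empty. Hence, $W_T=H_k$ and
\begin{equation}
\label{eq:sum}
B(k,j)=\sum_{t=1}^T\dim\left(W_t/W_{t-1}\right).
\end{equation}
Multiplication by $L_{F_t}$ induces a surjective linear map $H_{k-k_t}\to W_t/W_{t-1}$. We distinguish three cases.
\begin{itemize}
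\item[1)] If $k_t>k$, then $W_t=W_{t-1}$.
\item[2)] If $k_t=k$, then $\dim(W_t/W_{t-1})\le\dim H_0=1$.
\item[3)] Let $p=k-k_t\ge1$. Then $k_t<s$. By OP2, for each $i\in V_t$ the product $L_{F_t}L_i$ is divisible by some $L_{F_\tau}$ with $\tau<t$. Hence, the kernel of the map contains
\[
U=\sum_{i\in V_t}L_iH_{p-1}.
\]
If $v_t>j$, the forms $L_i$, $i\in V_t$, span $H_1$, and $U=H_p$. If $v_t\le j$, a linear substitution turns these forms into $v_t$ of the variables. Then the monomials of degree $p$ in the other $j+1-v_t$ variables give a basis of $H_p/U$. In both situations,
\[
\dim\left(W_t/W_{t-1}\right)\le\dim\left(H_p/U\right)=B(k-k_t,\,j-v_t).
\]
\end{itemize}
Inserting these bounds into (\ref{eq:sum}), we get $B(k,j)\le N_k+\sum_{t:\,k_t<k}B(k-k_t,j-v_t)$, as claimed. \qed

\begin{proposition}[Relation for ordered partitions]
\label{prop:op}
Let $\rho$ be the number of indices $t$ with $k_t=s$ or $v_t=0$. Then
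\begin{equation}
\label{eq:fine}
\rho\le1+\sum_{j=1}^{n-s}\min\left\{N_{s-1}-c_{s-1}(j),\ \binom{s-1+j}{s-1}\right\}.
\end{equation}
In particular, $N_s\le\rho\le R(N_{s-1})$.
\end{proposition}

\proof
Lemma~\ref{lem:count} with $k=s$ gives
\[
N_s=\sum_{j=0}^{n-s}\big(w_{s-1}(j)-c_{s-1}(j)\big).
\]
By (\ref{eq:w}), the term with $j=0$ equals $1-|\{t\mid k_t<s,\ v_t=0\}|=1-(\rho-N_s)$. Therefore,
\[
\rho=1+\sum_{j=1}^{n-s}\big(w_{s-1}(j)-c_{s-1}(j)\big).
\]
The $j$-th term is at most $N_{s-1}-c_{s-1}(j)$ by Lemma~\ref{lem:dim}, and at most $B(s-1,j)$ by (\ref{eq:w}). This proves (\ref{eq:fine}). The last assertion follows from $c_{s-1}(j)\ge0$ by substituting $i=s-1+j$. \qed

We are ready to prove the main result.

\begin{theorem}[Morse relation without nondegeneracy]
\label{thm:main}
Let $A$ be $s$-regular, and let $b$ be arbitrary. Then the numbers $r$ of local minimizers and $r_1$ of saddle points of SR satisfy $r\le R(r_1)$. Equivalently,
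\begin{equation}
\label{eq:new}
(n-\ell)\,r_1\ge r-\binom{\ell}{s}\quad\mbox{for all }\ell=s,\ldots,n.
\end{equation}
This remains true if $r_1$ counts only those saddle points $x$ with $\|\nabla f(x)\|_0\ge2$. The same assertions hold for (\ref{eq:scno}) under (C).
\end{theorem}

\proof
We apply Proposition~\ref{prop:op} to the ordered partition from Lemma~\ref{lem:op} with $\lambda=0$. Here, $N_{s-1}=r_1$, and $\rho=r$ by Lemma~\ref{lem:min}. Hence, $r\le R(r_1)$. The difference $N_{s-1}-c_{s-1}(j)$ counts the saddle points with $\|\nabla f(x)\|_0>j$. Since $j\ge1$ in (\ref{eq:fine}), the restricted count suffices.

Finally, the numbers $\binom i{s-1}$ are nondecreasing in $i$, and $1+\sum_{i=s}^{\ell-1}\binom i{s-1}=\binom\ell s$. Thus,
\[
R(z)=\min_{s\le\ell\le n}\left\{\binom\ell s+(n-\ell)z\right\},
\]
which shows the equivalence with (\ref{eq:new}). \qed

To see the gain, let $r=\binom ns$. Then (\ref{eq:new}) with $\ell=n-1$ gives $r_1\ge\binom{n-1}{s-1}=\frac sn\,r$. This exceeds the lower bound from (\ref{eq:old}) by a factor of more than $s(n-s)/n$.

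The remaining hypothesis cannot be weakened to $(s-1)$-regularity, even if only strict local minimizers are counted.

\begin{example}[Failure without $s$-regularity]
\label{ex:reg}
Let $n=5$, $s=4$, and
\[
A=\begin{pmatrix}1&1&0&0&3\\0&0&1&1&3\\1&2&1&2&3\\0&0&0&0&1\end{pmatrix},\quad
b=\begin{pmatrix}0\\0\\1\\1\end{pmatrix}.
\]
The only dependent set of at most four columns is $\{a_1,a_2,a_3,a_4\}$. For $\alpha,\beta\in\{1,2\}$, the vector $\nu=(-\alpha,-\beta,1,0)^T$ is orthogonal to $a_\alpha$ and $a_{2+\beta}$.

The vector $b-a_5=(-3,-3,-2,0)^T$ is orthogonal to none of these $\nu$, and its first two entries do not vanish. So it is not a combination of two of the first four columns. Hence, for each of the four sets $S$ with $|S|=4$ and $5\in S$, the unique solution of $A_Sx_S=b$ has four non-zero entries. This gives four strict local minimizers.

A saddle point is the least squares solution on its support. For a triple inside $[4]$, the projection of $b$ onto the span of the columns is $e_3=a_2-a_1=a_4-a_3$, so one coefficient vanishes. The least squares residual for $\{\alpha,2+\beta\}$ is $e_4+\nu/\|\nu\|_2^2$. It is orthogonal to $a_5$, because
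\[
\|\nu\|_2^2+a_5^T\nu=(\alpha-1)(\alpha-2)+(\beta-1)(\beta-2)=0.
\]
So $\{\alpha,2+\beta,5\}$ is not the support of a saddle point either. Only $\{1,2,5\}$ and $\{3,4,5\}$ remain. Thus, $(n-s)r_1\le2<4-1$, and already (\ref{eq:old}) fails. \qed
\end{example}

\section{Sharpness}
\label{sec:sharp}

We construct data which attain the bound of Theorem~\ref{thm:main}. The first $\ell$ columns are orthonormal. Each further column is orthogonal to the residual left by any $s-2$ of them, but not to the residual left by $s-1$ of them.

\begin{theorem}[Equality in the Morse relation]
\label{thm:sharp}
Let $s-1\le\ell\le n-1$. There exist nonsingular matrices $A\in\R^{n\times n}$ with columns of unit length, arbitrarily close to the identity, and vectors $b\in\R^n$ such that for SR it holds:
\[
r_1=\binom{\ell}{s-1},\qquad r=\binom\ell s+(n-\ell)\binom\ell{s-1}=R(r_1).
\]
All local minimizers of these problems have $s$ non-zero entries.
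\end{theorem}

\proof
For a parameter $K\ge1$ we set
\[
a_i=e_i\ \ (i\le\ell),\qquad a_u=\one_{[\ell]}+\sum_{q=\ell+1}^{u}K^{q-\ell}e_q\ \ (u>\ell),\qquad
b=\one_{[\ell]}+\frac{s-2-\ell}{K}\,e_{\ell+1}.
\]
The matrix $A$ is triangular and nonsingular. Put $\gamma_u=\|a_u\|_2^2$. For $i\le\ell<u\le u'$ we have
\[
a_i^Tb=a_i^Ta_u=1,\qquad a_u^Tb=s-2,\qquad a_u^Ta_{u'}=\gamma_u\ge\ell+1\ge s.
\]
Let $|S|\le s$ and $F=S\cap[\ell]$. If $S=F$, then $x^S=\one_F$. Otherwise, let $u$ be the smallest element of $S\setminus F$. We claim that
\[
x^S=(1-\xi)\one_F+\xi e_u,\quad\mbox{where }\ \xi=\frac{s-2-|F|}{\gamma_u-|F|}.
\]
Indeed, the normal equation for $i\in F$ reads $(1-\xi)+\xi=1$. For every $u'\in S\setminus F$ it reads $(1-\xi)|F|+\xi\gamma_u=s-2$, which holds by the choice of $\xi$.

We have $\xi\ne1$, since $\gamma_u\ge s$. Moreover, $\xi=0$ if and only if $|F|=s-2$. Hence, the supports of M-stationary points are exactly
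\begin{itemize}
\item the sets $F\subset[\ell]$ with $|F|\le s$,
\item the sets $F\cup\{u\}$ with $F\subset[\ell]$, $u>\ell$, $|F|\le s-1$, and $|F|\ne s-2$.
\end{itemize}
Among them, $\binom\ell{s-1}$ have $s-1$ elements. The number of those with $s$ elements is
\[
\binom\ell s+(n-\ell)\binom\ell{s-1}=\sum_{i=s-1}^{n-1}\min\left\{\binom\ell{s-1},\binom i{s-1}\right\}=R(r_1).
\]
The latter belong to local minimizers by Lemma~\ref{lem:min}. By Theorem~\ref{thm:main}, there are no further local minimizers.

Rescaling columns does not change the supports of M-stationary points. It remains to normalize the columns and to note that $a_u/\|a_u\|_2\to e_u$ as $K\to\infty$. \qed

\begin{corollary}[Best concave bound]
\label{cor:opt}
Let $s\ge2$, and let $\psi:[0,\infty)\to\R$ be concave and nondecreasing. Then $r\le\psi(r_1)$ holds for all $s$-regular $A\in\R^{n\times n}$ and all $b\in\R^n$ if and only if $\psi\ge R$.
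\end{corollary}

\proof
Sufficiency is Theorem~\ref{thm:main}. Conversely, $b=0$ gives $r=1$ and $r_1=0$, so $\psi(0)\ge R(0)$. By Theorem~\ref{thm:sharp}, we also have $\psi\ge R$ at the points $\binom\ell{s-1}$, $\ell=s,\ldots,n-1$. The function $R$ is affine between consecutive points of this list, including $0$, and constant beyond the last one. Concavity and monotonicity of $\psi$ give $\psi\ge R$ everywhere. \qed

The matrices in Theorem~\ref{thm:sharp} are nearly orthogonal. Therefore, Corollary~\ref{cor:opt} remains true under any positive bound on the coherence or on the restricted isometry constants.

\section{Completeness}
\label{sec:complete}

We now consider the M-stationary points of all sparsities at once. We say that $f$ has the {\it profile} $(N_0,\ldots,N_s)$ if (\ref{eq:scno}) has exactly $N_k$ M-stationary points with $k$ non-zero entries. The origin is always M-stationary, so $N_0=1$. For nonnegative integers $N_1,\ldots,N_s$ we define a truncated Pascal triangle by
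\[
P_0(j)=1,\qquad P_k(j)=\min\Big\{N_k,\ \sum_{q=0}^jP_{k-1}(q)\Big\},\quad 1\le k\le s,\ j\ge0.
\]

\begin{theorem}[Characterization of profiles]
\label{thm:complete}
For nonnegative integers $N_1,\ldots,N_s$ the following statements are equivalent:
\begin{itemize}
\item[(a)] $(1,N_1,\ldots,N_s)$ is the profile of a function satisfying (C),
\item[(b)] $P_k(n-k)=N_k$ for all $k=1,\ldots,s$,
\item[(c)] $(1,N_1,\ldots,N_s)$ is the profile of a strongly convex $C^\infty$-function on $\R^n$.
\end{itemize}
In particular, (b) holds for the profile of every SR with an $s$-regular matrix.
\end{theorem}

\proof
Clearly, (c) implies (a). Assume (a), and take the ordered partition from Lemma~\ref{lem:op} with $\lambda=0$. We have $w_0(j)=1$. For $k\ge1$, Lemmas~\ref{lem:count} and \ref{lem:dim} give
\[
w_k(j)\le\min\Big\{N_k,\ \sum_{q=0}^jw_{k-1}(q)\Big\}.
\]
By induction, $w_k(j)\le P_k(j)$. Thus, $N_k=w_k(n-k)\le P_k(n-k)\le N_k$, which is (b).

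Now assume (b). We obtain (c) in three steps. The first is a greedy choice in the spirit of the Kruskal--Katona construction, and the last is a standard convex interpolation.

{\it 1) Construction of the supports.} Let $\mathcal F_0=\{\emptyset\}$. Given $\mathcal F_{k-1}$, we call the sets $F\cup\{i\}$ with $F\in\mathcal F_{k-1}$ and $\max F<i\le n$ candidates. We sort them by increasing largest element, breaking ties arbitrarily, and let $\mathcal F_k$ consist of the first $N_k$. We show by induction that this is possible, and that
\begin{equation}
\label{eq:greedy}
\left|\{F\in\mathcal F_k\mid\max F\le k+j\}\right|=P_k(j)\quad\mbox{for }0\le j\le n-k.
\end{equation}
This is clear for $k=0$. If it holds for $k-1$, then exactly $P_{k-1}(q)$ candidates have the largest element $k+q$, where $0\le q\le n-k$. By (b), there are at least $N_k$ candidates in total. The recursion for $P_k$ now gives (\ref{eq:greedy}).

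Put $\mathcal F=\mathcal F_0\cup\ldots\cup\mathcal F_s$. With every set $F$, this family contains all initial segments $F\cap[i]$. By the choice of the order, each $F\in\mathcal F$ has a number $d(F)$ with $\max F\le d(F)\le n$ such that
\begin{equation}
\label{eq:d}
F\cup\{i\}\in\mathcal F\iff i\le d(F)\qquad\mbox{for }\max F<i\le n.
\end{equation}

{\it 2) Construction of the values.} For $F\in\mathcal F$ we set
\[
V_F=[d(F)]\setminus F,\qquad \phi_F=-\sum_{i\in F}2^{-i}\in(-1,0].
\]
We claim that
\begin{equation}
\label{eq:interp}
\phi_F-|G\cap V_F|<\phi_G\quad\mbox{for all distinct }F,G\in\mathcal F.
\end{equation}
This is clear if $G\cap V_F\ne\emptyset$. Otherwise, let $i$ be the smallest element of the symmetric difference of $F$ and $G$. Suppose that $i\in G$. Then $i\notin F\cup V_F$, so $i>d(F)\ge\max F$. Hence, $F\cup\{i\}=G\cap[i]\in\mathcal F$, contradicting (\ref{eq:d}). Thus, $i\in F$, and $\phi_F<\phi_G$ follows from $2^{-i}>\sum_{q=i+1}^n2^{-q}$.

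{\it 3) Construction of the objective function.} Let
\[
h_F(x)=\phi_F-\sum_{i\in V_F}x_i+\varepsilon\|x-\one_F\|_2^2,\qquad h=\max_{F\in\mathcal F}h_F.
\]
For small $\varepsilon>0$, (\ref{eq:interp}) gives $h_F(\one_G)<h_G(\one_G)$ whenever $F\ne G$. So there is $\eta>0$ such that, for every $G\in\mathcal F$, we have $h=h_G$ on the ball of radius $2\eta$ around $\one_G$. Moreover, $h-\varepsilon\|\cdot\|_2^2$ is convex as a maximum of affine functions.

Let $f$ be the convolution of $h$ with a smooth even probability density supported in the ball of radius $\eta$ around the origin. This operation preserves convexity, and changes a quadratic polynomial only by a constant. Hence, $f$ is smooth and strongly convex, and
\[
\nabla f(\one_F)=-\one_{V_F}\quad\mbox{for all }F\in\mathcal F.
\]
In particular, all points $\one_F$, $F\in\mathcal F$, are M-stationary. Conversely, let $|S|\le s$, and let $F$ be the longest initial segment of $S$ which belongs to $\mathcal F$. By (\ref{eq:d}), all elements of $S\setminus F$ exceed $d(F)$. Thus, $S\cap V_F=\emptyset$ and $x^S=\one_F$. So there are no other M-stationary points, and $f$ has the required profile. \qed

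Condition (b) says more than Theorem~\ref{thm:main}. For $n=5$ and $s=3$, the value $N_2=4$ alone gives $N_3\le R(4)=8$. If additionally $N_1=1$, then (b) gives $N_3\le6$. For the pair $(r,r_1)$, however, Theorem~\ref{thm:main} is complete.

\begin{corollary}[Possible numbers of minimizers and saddle points]
\label{cor:pairs}
Let $s\ge2$. Two integers $r$ and $r_1$ are the numbers of local minimizers and saddle points of (\ref{eq:scno}) for some strongly convex $C^\infty$-function if and only if
\[
0\le r_1\le\binom n{s-1}\quad\mbox{and}\quad1\le r\le R(r_1).
\]
\end{corollary}

\proof
Saddle points are determined by their supports, and a global minimizer exists. Together with Theorem~\ref{thm:main}, this gives necessity.

Conversely, if $r_1=0$, then $r=1$, and $f(x)=\|x\|_2^2$ suffices. For $r_1\ge1$ we take $N_k=\binom nk$ for $k\le s-2$, $N_{s-1}=r_1$, and $N_s=r$. Then $P_k(j)=B(k,j)$ for $k\le s-2$ and $j\le n-k$. Consequently,
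\[
P_{s-1}(j)=\min\{r_1,B(s-1,j)\}\ \mbox{ for } j\le n-s+1,\qquad P_s(n-s)=\min\{r,R(r_1)\}=r.
\]
So (b) holds, and the proof of Theorem~\ref{thm:complete} provides a function $f$ with this profile.

As all $N_k$ are positive, we have $[k]\in\mathcal F$ for all $k\le s$. If $|F|<s$ and $V_F=\emptyset$, then $F=[d(F)]$ and $F\cup\{d(F)+1\}\in\mathcal F$, contradicting (\ref{eq:d}). Hence, $\nabla f(\one_F)\ne0$ for all $F\in\mathcal F$ with $|F|<s$. By Lemma~\ref{lem:min}, there are exactly $N_s=r$ local minimizers. \qed

The functions constructed in this section are in general not quadratic. We do not know whether SR itself attains $R(r_1)$ at all integers between the corners covered by Theorem~\ref{thm:sharp}. We also leave open whether Theorem~\ref{thm:main} can be improved for a fixed number $m<n$ of measurements.

\section{Stability}
\label{sec:stab}

After a small generic perturbation of degenerate data, every support of size at most $s$ carries an M-stationary point. However, each of the new points has a small non-zero entry. It is therefore natural to count with a threshold. For $\delta>0$, let $N_k(\delta)$ be the number of M-stationary points of SR with exactly $k$ non-zero entries, all of modulus greater than $\delta$. Thus, $N_s(\delta)$ counts local minimizers and $N_{s-1}(\delta)$ counts saddle points. Remark~\ref{rem:nd} does not determine these numbers, even for nondegenerate data.

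\begin{theorem}[Morse relation with thresholds]
\label{thm:stab}
Let $A$ be $s$-regular. There exists $\theta\in(0,1]$, depending only on $A$ and $s$, such that
\begin{equation}
\label{eq:thr}
N_s(\delta)\le R\big(N_{s-1}(\theta\delta)\big)\quad\mbox{for all } b\in\R^m\mbox{ and }\delta>0.
\end{equation}
If $A$ has columns of unit length and $2(s-1)\mu(A)<1$, one can take $\theta=1-2(s-1)\mu(A)$.
\end{theorem}

\proof
We begin with the {\it general case}. Let $\Lambda$ be the finite family of linear functionals $b\mapsto x_i^S$, where $|S|\le s$ and $i\in S$. For $Z\subset\Lambda$, let $\Pi_Z$ be the orthogonal projection onto the common kernel of $Z$. On the orthogonal complement of this kernel, $\max_{\zeta\in Z}|\zeta(\cdot)|$ is a norm. Since $\Lambda$ is finite, there is $C\ge1$ with
\[
|\varphi(b-\Pi_Zb)|\le C\max_{\zeta\in Z}|\zeta(b)|\quad\mbox{for all }\varphi\in\Lambda,\ Z\subset\Lambda,\ b\in\R^m.
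\]
Put $\theta=1/C$. Given $b$ and $\delta$, we choose $Z=\{\zeta\in\Lambda\mid|\zeta(b)|\le\theta\delta\}$ and $b'=\Pi_Zb$. For all $\varphi\in\Lambda$ it follows that
\[
|\varphi(b)|>\delta\quad\Longrightarrow\quad\varphi(b')\ne0\quad\Longrightarrow\quad|\varphi(b)|>\theta\delta.
\]
Hence, the profile $(N_0',\ldots,N_s')$ for the data $(A,b')$ satisfies $N_k(\delta)\le N_k'\le N_k(\theta\delta)$. Now (\ref{eq:thr}) follows from $N_s'\le R(N_{s-1}')$ and the monotonicity of $R$.

We turn to the {\it case of small coherence}. Put $\kappa=(s-1)\mu(A)<1/2$, and take the ordered partition from Lemma~\ref{lem:op} with $\lambda=(1-\kappa)\delta$. Let $y^S$ minimize $f+\lambda\|\cdot\|_1$ on $X_S$. The number $N_k''$ of indices $t$ with $k_t=k$ is the number of $k$-element sets $S$ with $I_1(y^S)=S$.

For $1\le|S|\le s$ let $Q=A_S^TA_S$, and let $I$ be the identity matrix of the same size. In the maximum row sum norm we have $\|Q-I\|_\infty\le\kappa$. The Neumann series gives
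\[
\|Q^{-1}\|_\infty\le\frac1{1-\kappa},\qquad\|Q^{-1}-I\|_\infty\le\frac\kappa{1-\kappa}.
\]
By (\ref{eq:kkt}), there is $\sigma\in[-1,1]^S$ with $\sigma_i=\mbox{sign}(y_i^S)$ for $i\in I_1(y^S)$, such that
\[
x_S^S=y_S^S+\lambda Q^{-1}\sigma.
\]
Thus, $\|x^S-y^S\|_\infty\le\delta$. If $|x_i^S|>\delta$ for all $i\in S$, we conclude that $I_1(y^S)=S$. If in turn $I_1(y^S)=S$, then for all $i\in S$ we have
\[
\sigma_ix_i^S=|y_i^S|+\lambda\sigma_i\left(Q^{-1}\sigma\right)_i>\lambda\left(1-\frac\kappa{1-\kappa}\right)=(1-2\kappa)\delta.
\]
Therefore, $N_k(\delta)\le N_k''\le N_k((1-2\kappa)\delta)$ for $1\le k\le s$. For $k=0$ all three numbers equal one. Proposition~\ref{prop:op} gives $N_s''\le R(N_{s-1}'')$, and (\ref{eq:thr}) follows with $\theta=1-2\kappa$. \qed

In this form, equality survives perturbations of the data.

\begin{example}[Equality for nondegenerate data]
Take $(A,b)$ from Theorem~\ref{thm:sharp} with $\mu(A)<1/(4s)$. Let $\delta>0$ be smaller than the moduli of all non-zero entries of its M-stationary points. Consider data $(\widetilde A,\widetilde b)$ close to $(A,b)$, with columns of unit length. Then $\theta=1-2(s-1)\mu(\widetilde A)\ge1/2$. The points $x^S$ depend continuously on the data. So their non-zero entries stay above $\delta$ in modulus, and their zero entries stay below $\delta/2$. For the perturbed problem we obtain
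\[
N_{s-1}(\theta\delta)=\binom\ell{s-1},\qquad N_s(\delta)=R\big(N_{s-1}(\theta\delta)\big).
\]
The data for which all M-stationary points are nondegenerate form a dense set, see Theorem~2 in \cite{LS20}, and this set is invariant under rescaling columns. Hence, (\ref{eq:thr}) is attained at every corner of $R$ by nondegenerate data. \qed
\end{example}

\begin{thebibliography}{99}

\bibitem[Beck and Eldar(2013)]{BE13}
Beck, A. and Eldar, Y.~C. (2013). Sparsity constrained nonlinear optimization: optimality conditions and algorithms. {\it SIAM Journal on Optimization}, 23:1480--1509.

\bibitem[Brise and G\"artner(2009)]{BG09}
Brise, Y. and G\"artner, B. (2009). Clarkson's algorithm for violator spaces. arXiv:0906.4706.

\bibitem[Burdakov et~al.(2016)]{BKS16}
Burdakov, O.~P., Kanzow, C., and Schwartz, A. (2016). Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. {\it SIAM Journal on Optimization}, 26:397--425.

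\bibitem[Clarkson(1993)]{Cla93}
Clarkson, K.~L. (1993). A bound on local minima of arrangements that implies the upper bound theorem. {\it Discrete \& Computational Geometry}, 10:427--434.

\bibitem[G\"artner et~al.(2008)]{GMRS08}
G\"artner, B., Matou\v{s}ek, J., R\"ust, L., and \v{S}kovro\v{n}, P. (2008). Violator spaces: structure and algorithms. {\it Discrete Applied Mathematics}, 156:2124--2141.

\bibitem[G\"artner and Welzl(2001)]{GW01}
G\"artner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. {\it Discrete \& Computational Geometry}, 25:569--590.

\bibitem[Kind and Kleinschmidt(1979)]{KK79}
Kind, B. and Kleinschmidt, P. (1979). Sch\"albare Cohen-Macauley-Komplexe und ihre Parametrisierung. {\it Mathematische Zeitschrift}, 167:173--179.

\bibitem[L\"ammel and Shikhman(2019)]{LS19}
L\"ammel, S. and Shikhman, V. (2019). On nondegenerate M-stationary points for sparsity constrained nonlinear optimization. arXiv:1912.04087.

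\bibitem[L\"ammel and Shikhman(2020)]{LS20}
L\"ammel, S. and Shikhman, V. (2020). Critical point theory for sparse recovery. arXiv:2002.10913.

\bibitem[L\"ammel and Shikhman(2021)]{LS21}
L\"ammel, S. and Shikhman, V. (2021). Cardinality-constrained optimization problems in general position and beyond. arXiv:2106.08083.

\bibitem[L\"ammel and Shikhman(2022)]{LS22}
L\"ammel, S. and Shikhman, V. (2022). Global aspects of the continuous reformulation for cardinality-constrained optimization problems. arXiv:2212.13422.

\bibitem[Nikolova(2013)]{Nik13}
Nikolova, M. (2013). Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer. {\it SIAM Journal on Imaging Sciences}, 6:904--937.

\bibitem[Stanley(1975)]{Sta75}
Stanley, R.~P. (1975). The upper bound conjecture and Cohen-Macaulay rings. {\it Studies in Applied Mathematics}, 54:135--142.

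\end{thebibliography}

\end{document}
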